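# Convergence of Dynamic Responsibility Together with Its Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic responsibility is the EM iteration $\pi_{t+1}=R_F(\pi_t)$ for the weights of a finite mixture, where $F$ is a $K\times N$ matrix of positive likelihoods. Coatney's main theorem states that $\pi_t$ converges to the maximum likelihood estimate (MLE) $\hat\pi$ when $F$ has rank $K$. We strengthen this to convergence of the derivative $D\pi_t$ with respect to $F$, which is the quantity used in backpropagation. For every positive $F$ and every fixed interior starting point, $D\pi_t(F)$ converges if and only if the MLE is unique. Otherwise it grows linearly in $t$. Neither full rank nor strict complementarity is assumed, so the result covers fixed points at which the iteration is not a contraction and the MLE has no derivative.

For $F$ of rank $K$, the limit does not depend on the starting point. It is an explicit determinantal average of limiting derivatives of $\hat\pi$, and so lies in the Clarke Jacobian. On compact sets of positive matrices of rank $K$ we prove $\|D\pi_t\|=O(\log t)$, and we show that $\pi_t\to\hat\pi$ in the Sobolev norm $W^{1,p}$ for every finite $p$. A $3\times4$ example shows that the order $\log t$ is attained.

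# Chapter 1. Introduction

## 1.1 Introduction

This paper determines when backpropagation through dynamic responsibility converges, and what it converges to. The responsible softmax layer of Coatney [Coa20] receives a matrix $F=(f_{kn})$, where $f_{kn}>0$ is the likelihood of sample $n$ under class $k$. It estimates the class probabilities by iterating

$$R_F(\pi)_k=\frac1N\sum_{n=1}^N\frac{\pi_kf_{kn}}{\sum_j\pi_jf_{jn}}$$

on the probability simplex $S_K$. Training then differentiates the iterate $\pi_t(F)=R_F^t(\pi_0)$ with respect to $F$.

Theorem 3.8 of [Coa20] gives $\pi_t\to\hat\pi$ when $F$ has rank $K$ and $\pi_0$ is interior. Theorem 4.3 there differentiates $\hat\pi$ when $\hat\pi$ is also interior, and an informal argument relates that derivative to $D\pi_t$. But the MLE may give some classes weight zero, and it has a kink wherever a class enters or leaves its support.

Much is known about the iterates themselves. Cover [Cov84], Csiszár and Tusnády [CT84], and Vardi, Shepp and Kaufman [VSK85] studied the same algorithm, and their work gives convergence with no rank assumption. The likelihood gap is $O(1/t)$; see Iusem [Ius92], Zhao [Zha21], and the general framework of Chu and Li [CL26]. For the related Arimoto–Blahut algorithm, Nakagawa et al. [NTHW21, NTH22] study slow convergence at degenerate boundary points through a truncated recurrence, under sign and dominance assumptions. These results do not address derivatives with respect to $F$.

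A second line of work differentiates iterative algorithms. Gilbert [Gil92] proves convergence of derivatives when the linearization at the fixed point has spectral radius less than one. Bolte, Pauwels and Vaiter [BPV22] and Grazzi, Pontil and Salzo [GPS24] treat nonsmooth contractions. Mehmood and Ochs [MO22] treat splitting methods under a nondegeneracy condition, and Pauwels and Vaiter [PV23] treat the Sinkhorn algorithm. For EM, Barrett, Wilson and Tsui [BWT94] use the linearized iteration to model noise, and Boïté et al. [BTD+25] compare differentiation methods for Gaussian mixtures.

In the present setting, Gilbert's criterion applies when the MLE is unique and strictly complementary. In every other case the linearization has the eigenvalue $1$. This paper settles those cases and gives estimates that remain valid across the kinks. Throughout, $F$ is positive and $\pi_0\in\operatorname{Int}S_K$ does not depend on $F$.

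1. $D\pi_t(F)$ converges exactly when the MLE is unique, and otherwise grows linearly (Theorem 3.4).
2. If $F$ has rank $K$, the limit is an explicit element of the Clarke Jacobian of $\hat\pi$, independent of $\pi_0$ (Theorem 3.6).
3. On compact sets of matrices of rank $K$, $\|D\pi_t\|\le C\log t$, and $D\pi_t\to D\hat\pi$ in $L^p$ for all $p<\infty$ (Theorem 4.3 and Corollary 4.4). The logarithm cannot be improved in general (Theorem 4.5).

Chapter 2 collects background. Chapter 3 treats a fixed matrix, beginning with an example which also shows that second derivatives can diverge. Chapter 4 proves the uniform estimates.

# Chapter 2. Background

## 2.1 Responsibility and Maximum Likelihood

Let $F_n$ be the $n$-th column of $F$. The symbols $\odot$ and $\oslash$ denote entrywise product and division, and $|\cdot|$ is the Euclidean or Frobenius norm. The vector of ones is $\mathbb 1$, and the standard basis vectors are $e_k$. Define

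$$\ell(\pi)=\frac1N\sum_n\log\langle F_n,\pi\rangle,\qquad g=\nabla\ell,\qquad H=-\nabla^2\ell=\frac1N\sum_n\frac{F_nF_n^{\mathsf T}}{\langle F_n,\pi\rangle^2}.$$

Then $R_F(\pi)=\pi\odot g(\pi)$, and

$$\langle\pi,g(\pi)\rangle=1,\qquad H(\pi)\pi=g(\pi),\qquad H(\pi)\preceq\operatorname{diag}(g(\pi)\oslash\pi).\tag{2.1}$$

The last relation, for interior $\pi$, follows from the Cauchy–Schwarz inequality $\langle F_n,x\rangle^2\le\langle F_n,\pi\rangle\sum_kf_{kn}x_k^2/\pi_k$.

A point $q\in S_K$ maximizes $\ell$ if and only if $g(q)\le\mathbb 1$, with equality on the support of $q$. By strict concavity of the logarithm, $\hat p_n=\langle F_n,q\rangle$ is the same for all maximizers. So are $\hat g=g(q)$ and $\hat H=H(q)$. Put

$$a_k=\Big(\frac{f_{kn}}{\sqrt N\,\hat p_n}\Big)_{n\le N},\qquad a(x)=\sum_kx_ka_k ,$$

so that $\hat H$ is the Gram matrix of the $a_k$. For $\pi\in S_K$ and $r=a(\pi-q)$ we have $\langle F_n,\pi\rangle=\hat p_n(1+\sqrt N r_n)$. Taylor expansion gives

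$$g_k(\pi)=\hat g_k-\langle a_k,r\rangle+O(|r|^2),\qquad (H(\pi)x)_k=\langle a_k,a(x)\rangle+O(|r|\,|a(x)|),\tag{2.2}$$

$$\ell(q)-\ell(\pi)\ge\langle\mathbb 1-\hat g,\pi\rangle+c|r|^2.\tag{2.3}$$

The constants depend only on $K$, $N$, and positive upper and lower bounds for the entries of $F$. The positive constants $c,C$ may change from line to line.

Write $g_t=g(\pi_t)$, $H_t=H(\pi_t)$ and $\Delta_t=\max_{S_K}\ell-\ell(\pi_t)$. The sequence $\Delta_t$ is nonincreasing [Coa20, Lemma 3.7]. The next lemma is classical [CT84, VSK85].

**Lemma 2.1.** *Every maximizer $q$ satisfies*

$$\mathrm{KL}(q\|\pi_t)-\mathrm{KL}(q\|\pi_{t+1})\ge\Delta_t.$$

*Consequently $\sum_t\Delta_t\le-\log\min_k\pi_{0,k}$, and $\pi_t$ converges to a maximizer $\hat\pi$ whose support contains that of every maximizer.*

*Proof.* If $q_k>0$, the numbers $f_{kn}/(N\hat p_n)$ sum to one. Jensen's inequality gives

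$$\log g_{t,k}\ge\sum_n\frac{f_{kn}}{N\hat p_n}\log\frac{\hat p_n}{\langle F_n,\pi_t\rangle}.$$

Multiplying by $q_k$ and summing proves the first claim, and telescoping bounds $\sum\Delta_t$. Any cluster point $\hat\pi$ is therefore a maximizer. The nonincreasing sequence $\mathrm{KL}(\hat\pi\|\pi_t)$ tends to zero along a subsequence, so $\pi_t\to\hat\pi$. The support claim follows because $\mathrm{KL}(q\|\pi_t)$ is bounded. ∎

## 2.2 Degenerate Classes

Write $\varepsilon_t=\pi_t-\hat\pi$. As in [NTHW21], divide the indices into three sets:

$$A=\{k:\hat\pi_k>0\},\qquad Z=\{k:\hat\pi_k=0,\ \hat g_k=1\},\qquad I=\{k:\hat g_k<1\}.$$

The classes in $Z$ are *degenerate*. Strict complementarity means $Z=\varnothing$. Blocks indexed by an empty set are omitted below.

Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}\{a_k:k\in A\}$, and set

$$\bar a_k=a_k-\Pi a_k,\qquad M=(\langle\bar a_j,\bar a_k\rangle)_{j,k\in Z}.$$

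When $\hat H_{AA}$ is invertible, $M=\hat H_{ZZ}-\hat H_{ZA}\hat H_{AA}^{-1}\hat H_{AZ}$.

**Lemma 2.2.** *The MLE is unique if and only if the vectors $a_k$, $k\in A$, are linearly independent. In either case, $x^{\mathsf T}Mx\ge c|x|^2$ for all nonnegative $x\in\mathbb R^Z$.*

*Proof.* Suppose that $a(y)=0$, $y_I=0$ and $y_Z\ge0$. Then $\langle\mathbb 1,y\rangle=\langle\hat g,y\rangle=\hat\pi^{\mathsf T}\hat Hy=0$. Thus $\hat\pi+\theta y$ is a maximizer for small $\theta>0$, and Lemma 2.1 forces $y_Z=0$.

In particular, a linear dependence among the $a_k$, $k\in A$, produces a second maximizer. Conversely, the difference of two distinct maximizers is such a dependence.

If $x\ge0$ and $x^{\mathsf T}Mx=0$, then $\sum_Zx_ka_k\in V$. So $x$ extends to a vector $y$ as above, and $x=0$. Compactness gives the constant $c$. ∎

Rescaling the rows of $F$ lets us prescribe the three index sets.

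**Lemma 2.3.** *Let $q\in S_K$, and let $\sigma\in(0,1]^K$ equal $1$ on the support of $q$. Then $R_F(q)$ is an MLE for $F'=\operatorname{diag}(\sigma\oslash g(q))F$, and the gradient there is $\sigma$. Moreover $|F'-F|\le C(|q-\hat\pi|+|\sigma-\hat g|)$.*

*Proof.* We have $\langle F'_n,R_F(q)\rangle=\langle F_n,q\rangle$, so the new gradient is $(\sigma\oslash g(q))\odot g(q)=\sigma$. The estimate holds because $g$ is Lipschitz and bounded away from zero on $S_K$. ∎

## 2.3 Derivative Notation

Fix a direction $E\in\mathbb R^{K\times N}$. The derivative of $g$ in this direction, with $\pi$ held fixed, is

$$b(\pi)=\frac1N\sum_n\Big(\frac{E_n}{\langle F_n,\pi\rangle}-\frac{\langle E_n,\pi\rangle F_n}{\langle F_n,\pi\rangle^2}\Big).\tag{2.4}$$

Write $b_t=b(\pi_t)$, $\hat b=b(\hat\pi)$ and $\delta_t=D\pi_t(F)[E]$. The chain rule gives

$$\delta_{t+1}=g_t\odot\delta_t+\pi_t\odot(b_t-H_t\delta_t),\qquad\delta_0=0.\tag{2.5}$$

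Let $E^j$ be the matrix that agrees with $F$ in row $j$ and is zero elsewhere. For this direction,

$$\hat b=\hat g_je_j-\hat\pi_j\hat He_j.\tag{2.6}$$

# Chapter 3. The Derivative of Dynamic Responsibility

## 3.1 A Basic Example with $K=2$

**Example 3.1.** Take $F_\alpha=\left(\begin{smallmatrix}1&\alpha\\2&1\end{smallmatrix}\right)$, as in [Coa20, Example 3.1]. Then $\hat\pi_1=0$ for $\alpha\le\frac32$, and $\hat\pi_1=1-\frac1{2(\alpha-1)}$ for $\alpha\ge\frac32$. The one-sided derivatives at $\alpha=\frac32$ are $0$ and $2$.

With $x_t=\pi_{t,1}$ and $\beta=\frac12(\alpha-\frac32)$, the iteration is the analytic map

$$x_{t+1}=\frac{x_t}2\Big(\frac1{2-x_t}+\frac\alpha{1+(\alpha-1)x_t}\Big)=x_t\Big(1+\beta-\frac{x_t}4+O(x_t^2+|\beta|x_t)\Big).$$

At $\alpha=\frac32$ we get $x_{t+1}^{-1}-x_t^{-1}\to\frac14$, so $x_t\sim4/t$. The first two derivatives in $\alpha$ at this point satisfy

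$$x'_{t+1}=\Big(1-\frac{2+o(1)}t\Big)x_t'+\frac{2+o(1)}t,$$

$$x''_{t+1}=\Big(1-\frac{2+o(1)}t\Big)x_t''-\Big(\frac12+o(1)\Big)(x_t')^2+(1+o(1))x_t'+o(1).$$

Hence $x_t'\to1$ and $x_t''\sim t/6$. The first derivative converges to the midpoint of the two slopes. The second derivative diverges, although $F_{3/2}$ has full rank.

## 3.2 Convergence of $D\pi_t$ for Arbitrary $K$

The general case needs two lemmas. The first identifies the coefficients of (2.5) to order $1/t$. Its use of $t\pi_{t,Z}$ follows [NTHW21]. The quadratic program in its proof has the form of the dual margin problem that governs gradient descent on separable data [SHN+18].

**Lemma 3.2.** *The limit $v=\lim t\pi_{t,Z}$ exists and satisfies*

$$v\ge0,\qquad Mv\ge\mathbb 1,\qquad v\odot(Mv-\mathbb 1)=0.\tag{3.1}$$

*Furthermore $t(g_{t,Z}-\mathbb 1)\to-Mv$ and $g_{t,A}=\mathbb 1+O(t^{-2})$.*

*Proof.* Put $x_t=\pi_{t,Z}$, $r_t=a(\varepsilon_t)$, $h_t=\Pi r_t$ and $\beta_t=|r_t|^2+|\pi_{t,I}|$. The coordinates in $I$ decay geometrically, since $g_{t,k}\to\hat g_k<1$. With (2.3) and Lemma 2.1, this gives $\sum\beta_t<\infty$. Also

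$$r_t=h_t+\sum_{k\in Z}x_{t,k}\bar a_k+O(|\pi_{t,I}|),\tag{3.2}$$

so Lemma 2.2 gives $|x_t|^2\le C\beta_t$.

Define $B:V\to V$ by

$$Bh=\sum_{k\in A}\hat\pi_k\langle a_k,h\rangle a_k.\tag{3.3}$$

This operator is positive definite. Its eigenvalues are the nonzero eigenvalues of $\hat H_{AA}\operatorname{diag}(\hat\pi_A)$, which is a stochastic matrix by (2.1). They therefore lie in $(0,1]$. By (2.2),

$$r_{t+1}-r_t=\sum_k\pi_{t,k}(g_{t,k}-1)a_k=-\sum_{k\in A}\pi_{t,k}\langle a_k,h_t\rangle a_k+O(\beta_t).$$

Thus, for some $\rho<1$ and all large $t$,

$$|h_{t+1}|\le\rho|h_t|+C\beta_t.\tag{3.4}$$

In particular $\sum|h_t|<\infty$. Equations (2.2) and (3.2) also give

$$g_{t,Z}=\mathbb 1-Mx_t+O(|h_t|+\beta_t),\qquad g_{t,A}=\mathbb 1+O(|h_t|+\beta_t).\tag{3.5}$$

For $t\ge1$ let $y_t=tx_t$ and $d_t=\log y_{t+1}-\log y_t$. By (3.5),

$$d_t=\frac{\mathbb 1-My_t}t+\xi_t,\qquad\sum|\xi_t|<\infty,\qquad\sum|d_t|^2<\infty.$$

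The convex function $\varphi(y)=\frac12y^{\mathsf T}My-\langle\mathbb 1,y\rangle$ attains its minimum on the nonnegative orthant, by Lemma 2.2. Its minimizers are the solutions of (3.1). For any one of them, $v$, put

$$W_t=\sum_{k\in Z}\Big(v_k\log\frac{v_k}{y_{t,k}}-v_k+y_{t,k}\Big)\ge0.$$

Then $|y_t|\le C(1+W_t)$. Convexity of $\varphi$ gives

$$\begin{aligned}W_{t+1}-W_t&=\langle y_t-v,d_t\rangle+O(|y_t||d_t|^2)\\&\le-\frac{\varphi(y_t)-\varphi(v)}t+C(|\xi_t|+|d_t|^2)(1+W_t).\end{aligned}$$

The coefficient of $1+W_t$ is summable, so $W_t$ is bounded and its positive increments are summable. Hence $W_t$ converges and $\sum(\varphi(y_t)-\varphi(v))/t<\infty$. This is the deterministic form of the Robbins–Siegmund argument [RS71].

Some subsequence of the bounded sequence $y_t$ therefore tends to a minimizer. Taking that minimizer as $v$ gives $W_t\to0$, and so $y_t\to v$.

Finally, (3.2) now gives $\beta_t\le C(|h_t|^2+t^{-2})$. Since $h_t\to0$, inequality (3.4) yields $h_t=O(t^{-2})$. The remaining claims follow from (3.5). ∎

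The second lemma separates variables that relax in a bounded number of steps from variables that relax on the time scale $t$.

**Lemma 3.3.** *Let $Q$ have spectral radius less than one, and let all eigenvalues of $L$ be real and at least one. Suppose that two vector sequences satisfy*

$$f_{t+1}=Qf_t+o(m_t),\qquad w_{t+1}=w_t-\frac1t\big(Lw_t+O(|f_t|)+o(m_t)\big),$$

*where $m_t=1+|f_t|+|w_t|$. Then $f_t\to0$ and $w_t\to0$.*

*Proof.* Choose a norm for $f$ in which $\|Q\|=\rho<1$. Using a rescaled Jordan basis, choose an inner product for $w$ with $\langle Lw,w\rangle\ge\frac34\|w\|^2$. Then $\|\mathrm{Id}-L/t\|\le1-1/(2t)$ for large $t$.

Let $C_0$ be the constant of the $O$ term in these norms. Set $\theta=2(C_0+1)/(1-\rho)$ and $n_t=\|w_t\|+\theta\|f_t\|/t$. Since $C_0+\theta\rho<\theta$, for large $t$ we have

$$\begin{aligned}n_{t+1}&\le\Big(1-\frac{1+o(1)}{2t}\Big)\|w_t\|+\frac{C_0+\theta\rho+o(1)}t\|f_t\|+o(1/t)\\&\le\Big(1-\frac1{4t}\Big)n_t+o(1/t).\end{aligned}$$

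Divergence of $\sum1/t$ gives $n_t\to0$, so $w_t\to0$. Then $\|f_{t+1}\|\le(\rho+o(1))\|f_t\|+o(1)$, so $f_t\to0$. ∎

Let $J=\{k\in Z:v_k>0\}$ and $P=A\cup J$. Let $\Lambda$ be the diagonal matrix indexed by $P$ whose entries are $0$ on $A$ and $1/v_k$ on $J$.

**Theorem 3.4.** *Let $F$ be any matrix with positive entries, and let $\pi_0\in\operatorname{Int}S_K$.*

*(a) The derivative of the fitted likelihoods $F^{\mathsf T}\pi_t(F)$ converges as $t\to\infty$.*

*(b) If the MLE is unique, then $D\pi_t(F)$ converges. The limit $\delta_\infty$ in direction $E$ vanishes outside $P$, and*

$$\delta_{\infty,P}=(\hat H_{PP}+\Lambda)^{-1}\hat b_P.\tag{3.6}$$

*(c) If the MLE is not unique, then $t^{-1}D\pi_t(F)$ converges to a nonzero linear map.*

*Proof.* With $B$ as in (3.3), let $s^*\in V$ solve $Bs^*=\sum_A\hat\pi_k\hat b_ka_k$. Put

$$u_k=\hat b_k-\langle a_k,s^*\rangle,\qquad\kappa=\hat\pi\odot u,\qquad L=\operatorname{diag}(Mv)+\operatorname{diag}(v)M.$$

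The definition of $s^*$ gives $a(\kappa)=0$.

In a row of $L$ outside $J$, the only nonzero entry is the diagonal one, $(Mv)_k\ge1$. The remaining diagonal block is $\mathrm{Id}+\operatorname{diag}(v_J)M_{JJ}$, which is similar to the identity plus a positive semidefinite matrix. So the eigenvalues of $L$ are real and at least one. Let $\zeta=L^{-1}(v\odot u_Z)$.

Now define

$$s_t=\Pi a(\delta_t),\qquad f_t=(s_t-s^*,\ \delta_{t,I}),\qquad w_t=(\delta_{t,Z}-\zeta,\ \delta_{t,A}/t-\kappa_A),$$

and let $m_t=1+|f_t|+|w_t|$. We have

$$a(\delta_t)=s_t+\sum_{k\notin A}\delta_{t,k}\bar a_k=O(m_t),\tag{3.7}$$

so $(H_t\delta_t)_k=\langle a_k,a(\delta_t)\rangle+o(m_t)$ by (2.2). For $k\in A$, Lemma 3.2 gives $(g_{t,k}-1)\delta_{t,k}=O(m_t/t)$. Substituting these facts and the limits of Lemma 3.2 in (2.5) gives

$$\begin{aligned}\delta_{t+1,k}&=\hat g_k\delta_{t,k}+o(m_t)&&(k\in I),\\ \delta_{t+1,k}-\delta_{t,k}&=\kappa_k-\hat\pi_k\langle a_k,s_t-s^*\rangle+o(m_t)&&(k\in A),\\ t(\delta_{t+1,Z}-\delta_{t,Z})&=-L(\delta_{t,Z}-\zeta)+O(|f_t|)+o(m_t).\end{aligned}$$

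Since $a(\kappa)=0$, these equations imply

$$s_{t+1}-s^*=(\mathrm{Id}-B)(s_t-s^*)+\sum_{k\in I}(\hat g_k-1)\delta_{t,k}\Pi a_k+o(m_t),$$

$$\frac{\delta_{t+1,A}}{t+1}-\frac{\delta_{t,A}}t=-\frac1t\Big(\frac{\delta_{t,A}}t-\kappa_A+O(|f_t|)+o(m_t)\Big).$$

Lemma 3.3 applies. The matrix $Q$ is block triangular with diagonal blocks $\mathrm{Id}-B$ and $\operatorname{diag}(\hat g_I)$, and the slow matrix is $L\oplus\mathrm{Id}$. We conclude that

$$s_t\to s^*,\qquad\delta_{t,I}\to0,\qquad\delta_{t,Z}\to\zeta,\qquad\delta_t/t\to\kappa.$$

(a) By (3.7), $a(\delta_t)$ converges. So does the derivative in question, which is $E^{\mathsf T}\pi_t+F^{\mathsf T}\delta_t$.

(b) The $a_k$, $k\in A$, are independent by Lemma 2.2. Convergence of $a(\delta_t)$ and of the coordinates outside $A$ therefore gives convergence of $\delta_t$. In particular $\kappa=0$, so $(\hat b-\hat H\delta_\infty)_A=u_A=0$.

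On $Z$ we have $(\hat b-\hat H\delta_\infty)_Z=u_Z-M\zeta$. The equation defining $\zeta$ thus reads

$$(Mv)_k\,\delta_{\infty,k}=v_k(\hat b-\hat H\delta_\infty)_k\qquad(k\in Z).$$

By (3.1), $\delta_\infty$ vanishes on $Z\setminus J$ and $(\hat H_{PP}+\Lambda)\delta_{\infty,P}=\hat b_P$. This matrix is positive definite, because $\hat H_{AA}$ is positive definite and $\Lambda$ is positive on $J$.

(c) Choose $y\ne0$ supported on $A$ with $a(y)=0$, and let every column of $E$ equal $y$. By (2.4),

$$\sum_{k\in A}\frac{y_k\kappa_k}{\hat\pi_k}=\langle y,\hat b\rangle=\frac1N\sum_n\frac{|y|^2}{\hat p_n}>0.$$

So $\kappa\ne0$ for this direction. ∎

The output of a responsible softmax layer is the matrix $(\pi_{t,k}f_{kn}/\langle F_n,\pi_t\rangle)$. It is a smooth function of $(F,\pi_t)$, and the average of its columns is $\pi_{t+1}$. Its derivative therefore also converges exactly when the MLE is unique.

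## 3.3 Relationship to the Derivative of the MLE

Let $\mathcal M$ be the open set of positive $K\times N$ matrices of rank $K$. On $\mathcal M$ the MLE is a function $\hat\pi(F)$. For $U\subseteq Z$, let $\Gamma_U$ be the inverse of the principal submatrix of $\hat H$ indexed by $A\cup U$, extended by zeros to size $K\times K$. Define the linear map $\mathcal D_U[E]=\Gamma_U\hat b$.

**Lemma 3.5.** *The map $\hat\pi$ is locally Lipschitz on $\mathcal M$. It is differentiable at $F$ if and only if $Z=\varnothing$, and then $D\hat\pi(F)=\mathcal D_\varnothing$. In general, each $\mathcal D_U$ is a limit of $D\hat\pi(F')$ along matrices $F'\to F$ with no degenerate class.*

*Proof.* Let $q,q'$ be the maximizers for nearby matrices $F,F'$. Strong concavity and the two optimality conditions give

$$c|q-q'|^2\le\langle g_F(q)-g_F(q'),q'-q\rangle\le\langle g_{F'}(q')-g_F(q'),q'-q\rangle.$$

This proves the Lipschitz property. If $Z=\varnothing$, apply the implicit function theorem to $g_A(q)=\mathbb 1$, $q_I=0$. The solution sums to one by (2.1), and the strict inequalities persist. This gives $D\hat\pi=\mathcal D_\varnothing$.

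Suppose that $j\in Z$ and $\hat\pi$ is differentiable at $F$. Let $\delta=D\hat\pi[E^j]$. For $k\notin A$, the function $\hat\pi_k\ge0$ has a minimum at $F$, so $\delta_k=0$. For $k\in A\cup Z$, the function $\hat g_k\le1$ has a maximum at $F$, so $(\hat H\delta)_k=\hat b_k$. Here $\hat b=e_j$ by (2.6). The equations on $A$ force $\delta=0$, which contradicts the equation for $k=j$.

For the last claim, use Lemma 2.3 with

$$q=\frac{\hat\pi+\theta\sum_{k\in U}e_k}{1+\theta|U|},\qquad\sigma=\hat g-\theta\sum_{k\in Z\setminus U}e_k.$$

The resulting matrix has no degenerate class, and its MLE has support $A\cup U$. Now let $\theta\downarrow0$. ∎

The Clarke Jacobian $\partial\hat\pi(F)$ is the convex hull of all limits of $D\hat\pi(F')$ as $F'\to F$ through points of differentiability [Cla83].

**Theorem 3.6.** *Let $F\in\mathcal M$. Then (3.1) has a unique solution $v$, and for every interior $\pi_0$,*

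$$\lim_{t\to\infty}D\pi_t(F)=\sum_{U\subseteq Z}\omega_U\,\mathcal D_U,\qquad\omega_U=\frac{\det(M_{UU})\prod_{k\in U}v_k}{\det(\mathrm{Id}+\operatorname{diag}(v)M)}.$$

*The weights are nonnegative and sum to one, so the limit belongs to $\partial\hat\pi(F)$. If exactly one class is degenerate, both weights equal $\frac12$.*

*Proof.* The matrix $M$ is positive definite, so $\varphi$ is strictly convex and $v$ is unique. For a matrix $X$ indexed by $P$, multilinearity of the determinant gives

$$\det(X+\Lambda)=\sum_{U\subseteq J}\det(X_{A\cup U,A\cup U})\prod_{k\in J\setminus U}v_k^{-1}.$$

Take the logarithmic gradient in $X$ at $\hat H_{PP}$. This expresses $(\hat H_{PP}+\Lambda)^{-1}$, extended by zeros, as a convex combination of the $\Gamma_U$. By the Schur determinant formula, the weights are proportional to $\det(M_{UU})\prod_Uv_k$. These numbers vanish for $U\not\subseteq J$, and their sum is $\det(\mathrm{Id}+\operatorname{diag}(v)M)$.

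Now apply (3.6) and Lemma 3.5. If $|Z|=1$, then $vM=1$, which gives equal weights. ∎

The matrix identity in this proof is known from determinantal sampling [MDK20]. Similar averages describe Jacobians of barrier-smoothed quadratic programs [PPA+24]. Here the diagonal term $\Lambda$ is produced by the iteration itself, and it survives in the limit although no regularization is applied.

# Chapter 4. Estimates Uniform in $F$

The matrix $F$ changes during training, so bounds that hold on a set of matrices are also of interest. Fix a compact set $\mathcal K\subset\mathcal M$ and an interior $\pi_0$, and take $|E|\le1$. In this chapter, constants depend only on $\mathcal K$ and $\pi_0$. In particular they do not depend on the smallest positive coordinate of $\hat\pi$.

On $\mathcal K\times S_K$, the entries of $g$ and the eigenvalues of $H$ lie between two positive constants. Thus the norms

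$$|x|_H=(x^{\mathsf T}\hat Hx)^{1/2},\qquad|x|_*=(x^{\mathsf T}\hat H^{-1}x)^{1/2}$$

are uniformly equivalent to $|x|$. Also $\sum_t|\varepsilon_t|^2\le C$, by (2.3) and Lemma 2.1.

## 4.1 A Logarithmic Bound for $D\pi_t$

**Lemma 4.1.** *For $t\ge2$,*

$$|\varepsilon_t|^2+\langle\mathbb 1-\hat g,\pi_t\rangle\le C\Big(\frac{\log t}t\Big)^2.$$

*Proof.* Put $z_{t,k}=-\hat g_k(\log\pi_{t,k}-t\log\hat g_k)$. By (2.2),

$$z_{t+1}-z_t=\hat H\varepsilon_t+O(|\varepsilon_t|^2).\tag{4.1}$$

Fix $T\ge2$, and set $z^*_k=-\hat g_k\log\max(\hat\pi_k,1/T)$.

If $\hat\pi_k\ge1/T$, then $\hat g_k=1$, and $\varepsilon_{t,k}(z_{t,k}-z_k^*)\le0$ because the logarithm is increasing. If $\hat\pi_k<1/T$, then

$$\pi_{t,k}(z_{t,k}-z_k^*)\le\hat g_k\pi_{t,k}\log\frac1{T\pi_{t,k}}\le\frac1T,\qquad-\hat\pi_k(z_{t,k}-z^*_k)\le\frac{|z_t-z^*|}T.$$

So by (4.1), the quantity $\Theta_t=1+|z_t-z^*|_*^2$ satisfies

$$\Theta_{t+1}\le(1+C/T+C|\varepsilon_t|^2)\Theta_t.$$

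It follows that $\Theta_T\le C\Theta_0\le C\log^2T$. Since $T$ was arbitrary, $\log(1/\pi_{t,k})\le C\log t$ for $k\in A$ and $t\ge2$.

Next write

$$\Phi_t=\mathrm{KL}(\hat\pi\|\pi_t)=\sum_k\Big(\hat\pi_k\log\frac{\hat\pi_k}{\pi_{t,k}}-\hat\pi_k+\pi_{t,k}\Big).$$

A term with $\hat\pi_k\le\pi_{t,k}$ is at most $|\varepsilon_{t,k}|$. Any other term equals $\int_{\pi_{t,k}}^{\hat\pi_k}\log(s/\pi_{t,k})\,ds$, which is at most $|\varepsilon_{t,k}|\log(1/\pi_{t,k})$. Hence $\Phi_t\le C|\varepsilon_t|\log t$. Lemma 2.1 and (2.3) now give

$$\Phi_{t+1}\le\Phi_t-c\,\Phi_t^2/\log^2T\qquad(2\le t\le T).$$

Either $\Phi_T=0$, or we may pass to reciprocals and sum. In both cases $\Phi_T\le C\log^2T/T$. Since $\Delta_t$ is nonincreasing, Lemma 2.1 gives $T\Delta_{2T+1}\le T\Delta_{2T}\le\Phi_T$. The claim follows from (2.3). ∎

By Lemma 4.1, $H_t\to\hat H$ and $g_t\to\hat g$ uniformly on $\mathcal K$. With (2.1), this gives a constant $t_0$ such that

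$$\hat H\preceq\tfrac32\operatorname{diag}(\hat g\oslash\pi_t)\qquad(t\ge t_0).\tag{4.2}$$

For bounded $t$, the quantities $\delta_t$ and $1/\pi_{t,k}$ are bounded by compactness. It therefore suffices to prove the next two results for large $t$.

**Lemma 4.2.** *For all $t$ and $k$, $|\delta_{t,k}|\le Ct\,\pi_{t,k}$.*

*Proof.* Let $\eta_t=\hat g\odot\delta_t\oslash\pi_t$. Dividing (2.5) by $\pi_{t+1}=\pi_t\odot g_t$ gives

$$\eta_{t+1}=\eta_t+\hat b-\hat H\delta_t+O\big(|\varepsilon_t|(1+|\delta_t|)\big).\tag{4.3}$$

Thus $\eta_{t+1}=\eta_t-\hat H\delta_t+\nu_t+O(1)$, where $|\nu_t|\le C|\varepsilon_t||\delta_t|$. For $t\ge t_0$, (4.2) gives

$$|\eta_t-\hat H\delta_t|_*^2\le|\eta_t|_*^2-\tfrac12\langle\eta_t,\delta_t\rangle\le|\eta_t|_*^2-c|\delta_t|^2.$$

Young's inequality and $|\delta_t|\le C|\eta_t|_*$ then give

$$\begin{aligned}|\eta_t-\hat H\delta_t+\nu_t|_*^2&\le|\eta_t|_*^2-c|\delta_t|^2+C|\varepsilon_t||\delta_t||\eta_t|_*+C|\varepsilon_t|^2|\delta_t|^2\\&\le(1+C|\varepsilon_t|^2)|\eta_t|_*^2.\end{aligned}$$

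So $|\eta_{t+1}|_*\le(1+C|\varepsilon_t|^2)|\eta_t|_*+C$, and $|\eta_t|\le Ct$. ∎

Define the margin $\gamma(F)=\min_k(\hat\pi_k+1-\hat g_k)$. It is positive exactly when $Z=\varnothing$.

**Theorem 4.3.** *For all $F\in\mathcal K$ and $t\ge2$,*

$$\|D\pi_t(F)\|\le C\log t.$$

*If $\gamma(F)>0$, then also*

$$\|D\pi_t(F)-D\hat\pi(F)\|\le\frac{C\log^2t}{\gamma(F)\,t}.$$

*Proof.* Fix a large $T$ and put $\lambda=\log T$. We first find a time shortly before $T$ at which $|\delta_t|\le C\lambda$, and then carry this bound forward to $T$.

Let $G_t=\sum_k\delta_{t,k}^2/\pi_{t,k}$. Lemma 4.2 gives $G_t\le Ct|\delta_t|$. With $u_t=b_t-H_t\delta_t$ and $\Omega_t=\operatorname{diag}(\pi_t\oslash g_t)$, equation (2.5) yields

$$G_{t+1}=\sum_k\frac{g_{t,k}\delta_{t,k}^2}{\pi_{t,k}}+2\langle\delta_t,u_t\rangle+u_t^{\mathsf T}\Omega_tu_t.$$

Since $\hat g\le\mathbb 1$, the first term is at most $(1+C|\varepsilon_t|)G_t$. By (2.1), $H_t\Omega_tH_t\preceq H_t$. The other two terms therefore sum to at most $-\delta_t^{\mathsf T}H_t\delta_t+C(1+|\delta_t|)$. For $t\le T$, Lemma 4.1 gives $|\varepsilon_t|G_t\le C\lambda|\delta_t|$, and so

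$$G_{t+1}-G_t\le C\lambda^2-c|\delta_t|^2.\tag{4.4}$$

Because $|\delta_t|\ge cG_t/T$, the sequence $G_t$ can increase only when $G_t\le CT\lambda$, and then by at most $C\lambda^2$. As $G_0=0$, we obtain $G_t\le CT\lambda$ for all $t\le T$.

Sum (4.4) over the last $\lfloor T/\lambda\rfloor$ steps before $T$. The average of $|\delta_t|^2$ over these steps is at most $C\lambda^2$. So there is a time $s\in[T-T/\lambda,T]$ with $|\delta_s|\le C\lambda$.

Now let $T/2\le t\le T$. Lemmas 4.1 and 4.2 give $(1-\hat g_k)|\delta_{t,k}|\le C\lambda^2/T$. Thus (2.5) becomes

$$\delta_{t+1}=\delta_t+\pi_t\odot(\hat b-\hat H\delta_t)+O\Big(\frac\lambda T(\lambda+|\delta_t|)\Big).\tag{4.5}$$

The matrix $\operatorname{diag}(\pi_t)\hat H$ is self-adjoint for $|\cdot|_H$, and its eigenvalues lie in $[0,\frac32]$ by (4.2). Hence $\mathrm{Id}-\operatorname{diag}(\pi_t)\hat H$ does not increase that norm. For $d_t=\delta_t-\hat H^{-1}\hat b$ this gives

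$$|d_{t+1}|_H+\lambda\le(1+C\lambda/T)(|d_t|_H+\lambda).$$

There are at most $T/\lambda$ steps from $s$ to $T$, so $|\delta_T|\le C\lambda$. This proves the first bound.

Suppose that $\gamma>0$. On $I$ we have $1-\hat g_k\ge\gamma$, so $|\delta_{T,I}|\le C\lambda^2/(\gamma T)$. By the first bound, we may replace $\pi_t$ by $\hat\pi$ in (4.5), with total error $O(\lambda^2/T)$. The residual $\chi_t=(\hat b-\hat H\delta_t)_A$ then satisfies

$$\chi_{t+1}=\big(\mathrm{Id}-\hat H_{AA}\operatorname{diag}(\hat\pi_A)\big)\chi_t+O(\lambda^2/T).$$

The stochastic matrix $\hat H_{AA}\operatorname{diag}(\hat\pi_A)$ is self-adjoint for the inner product given by $\hat H_{AA}^{-1}$. Its eigenvalues lie in $[c\gamma,1]$, because $\hat\pi_k\ge\gamma$ on $A$. Iterating from $\lceil T/2\rceil$ gives

$$|\chi_T|\le C\lambda e^{-c\gamma T}+\frac{C\lambda^2}{\gamma T}\le\frac{C\lambda^2}{\gamma T}.$$

Finally, $\delta_{T,A}-\hat H_{AA}^{-1}\hat b_A=-\hat H_{AA}^{-1}(\chi_T+\hat H_{AI}\delta_{T,I})$. Lemma 3.5 gives the second bound. ∎

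**Corollary 4.4.** *For $1<p<\infty$ and $t\ge2$,*

$$\|\pi_t-\hat\pi\|_{L^p(\mathcal K)}+\|D\pi_t-D\hat\pi\|_{L^p(\mathcal K)}\le C_p\,\frac{(\log t)^{1+1/p}}{t^{1/p}}.$$

*In particular $\pi_t\to\hat\pi$ in $W^{1,p}_{\rm loc}(\mathcal M)$ for every $1\le p<\infty$.*

*Proof.* The set $\Sigma=\{F\in\mathcal M:Z\ne\varnothing\}$ is semialgebraic by the Tarski–Seidenberg theorem. It has empty interior by Lemma 3.5, so it lies in the zero set of a nonzero polynomial. By Wongkew's theorem [Won93], the $h$-neighborhood of such a zero set meets a fixed ball in volume $O(h)$.

Suppose that $F\in\mathcal K$ and $\pi$, $g$ at the MLE satisfy $\hat\pi_k+1-\hat g_k\le h\le\frac12$ for some $k$. Obtain $q$ from $\hat\pi$ by setting coordinate $k$ to zero and renormalizing. Obtain $\sigma$ from $\hat g$ by setting coordinate $k$ to one. Lemma 2.3 then gives a point of $\Sigma$ within distance $Ch$ of $F$. Hence

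$$\operatorname{vol}\{F\in\mathcal K:\gamma(F)\le h\}\le Ch\qquad(h>0).$$

Put $h_0=\log t/t$ and apply Theorem 4.3. The set $\{\gamma\le h_0\}$ contributes at most $C_ph_0\log^pt$ to $\int_{\mathcal K}\|D\pi_t-D\hat\pi\|^p$. For $j\ge0$, the set $\{2^jh_0<\gamma\le2^{j+1}h_0\}$ contributes at most $C_p2^{j(1-p)}h_0\log^pt$. Sum over $j$, and use Lemma 4.1 for $\pi_t-\hat\pi$. ∎

## 4.2 An Example Attaining the Logarithm

Transient growth of unrolled derivatives has been studied for contractive methods as the "curse of unrolling" [SGBP22, MKO26]. The next theorem shows that for dynamic responsibility the transient can be arbitrarily large near a single matrix, although $\hat\pi$ is Lipschitz there. A class with small optimal weight $h$ is first driven down to order $h^2$. Its recovery takes time of order $h^{-1}\log(1/h)$, and the derivative becomes large as it recovers.

**Theorem 4.5.** *Let*

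$$F^\circ=\frac14\begin{pmatrix}4&4&4&4\\5&3&5&3\\7&3&5&1\end{pmatrix}.$$

*For every interior $\pi_0$ and every compact neighborhood $\mathcal K\subset\mathcal M$ of $F^\circ$, there are $c,C>0$ such that, for all large $t$,*

$$c\log t\le\max_{F\in\mathcal K}\|D\pi_t(F)\|\le C\log t.$$

*Proof.* Only the lower bound remains. The matrix $F^\circ$ has rank three, its MLE is $e_1$, and its gradient there is $\mathbb 1$. With $\mu=1/16$,

$$\hat H^\circ=\mathbb 1\mathbb 1^{\mathsf T}+\mu\begin{pmatrix}0&0&0\\0&1&2\\0&2&5\end{pmatrix}.$$

For small $h>0$, apply Lemma 2.3 with $q=(1-2h,h,h)$ and $\sigma=\mathbb 1$. The resulting matrix $F^h\in\mathcal K$ has

$$\hat g=\mathbb 1,\qquad\hat H=\hat H^\circ+O(h),\qquad\hat\pi_2,\hat\pi_3=h+O(h^2).$$

Along its orbit put $x_t=\pi_{t,2}$, $y_t=\pi_{t,3}$, $X_t=\mu\sum_{s<t}x_s$ and $Y_t=\mu\sum_{s<t}y_s$.

By (4.1), $\log\pi_{t+1}-\log\pi_t=-\hat H^\circ\varepsilon_t+O(|\varepsilon_t|^2+h^2)$. Sum this and use $\langle\mathbb 1,\varepsilon_t\rangle=0$. For $t\le h^{-2}$ we get

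$$\log x_t=3\mu ht-X_t-2Y_t+O(1),\qquad\log y_t=7\mu ht-2X_t-5Y_t+O(1).$$

Write $\asymp$ for equality up to constant factors. The first relation gives

$$e^{X_{s+1}}-e^{X_s}\asymp x_se^{X_s}\asymp e^{3\mu hs-2Y_s}.$$

Summing over $0\le s\le t$ determines $e^{X_t}$ up to constant factors. Together with the second relation, this yields

$$\frac1{x_t}\asymp\sum_{s=0}^te^{-3\mu h(t-s)+2(Y_t-Y_s)},\qquad y_t\asymp x_t^2e^{\mu ht-Y_t}.\tag{4.6}$$

Since $Y_t$ is increasing, (4.6) gives $x_t\le C(h+1/(t+1))$. Treating $t\le1/h$ and $t>1/h$ separately, we obtain

$$y_t\le C\big((t+1)^{-2}+h^2e^{\mu ht}\big).\tag{4.7}$$

Let $\theta\in(0,1)$ be a constant to be chosen, and put

$$\tau=\Big\lfloor\frac{\log(\theta/h)}{\mu h}\Big\rfloor.$$

For small $h$ we have $h^{-1}\le\tau\le h^{-2}$. By (4.7), with constants independent of $\theta$,

$$Y_\tau\le C,\qquad\sum_{t<\tau}ty_t\le C(\log\tau+\theta\tau).$$

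Returning to (4.6) gives $x_\tau\ge ch$ and $y_\tau\ge c\theta h$. Also $\pi_{\tau,1}\ge\frac12$ for small $h$. Thus

$$\min_k\pi_{\tau,k}\ge c\theta h.\tag{4.8}$$

Take $E=E^3/|E^3|$. By (2.6), for small $h$,

$$(\hat H^{-1}\hat b)_3=\frac{(\hat H^{-1})_{33}-\hat\pi_3}{|E^3|}\ge c.$$

Multiply (4.3) by $\hat H^{-1}$ and sum over $t<\tau$. The errors total $O(\log^3\tau)$, by Lemma 4.1 and Theorem 4.3. Lemma 4.2 gives $|\delta_{t,3}|\le Cty_t$. Therefore

$$(\hat H^{-1}\eta_\tau)_3\ge c\tau-C\theta\tau-C\log^3\tau.$$

Fix $\theta$ so small that the second term is at most half the first. Then $|\eta_\tau|\ge c\tau$ for small $h$. Since $\delta_\tau=\pi_\tau\odot\eta_\tau$, inequality (4.8) gives

$$|\delta_\tau|\ge c\theta h\tau\ge c'\log\tau.$$

The function $\log(\theta/h)/(\mu h)$ is continuous and tends to infinity as $h\downarrow0$. So $\tau$ takes every sufficiently large integer value. ∎

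# Chapter 5. Summary of Conclusions

For a positive matrix and a fixed interior starting point, uniqueness of the MLE is the exact condition under which dynamic responsibility converges together with its first derivative. The rank hypothesis of Coatney's theorem implies this condition. Under that hypothesis, backpropagation converges to the derivative of the MLE wherever the derivative exists, and to an explicit Clarke Jacobian element everywhere else. Example 3.1 shows that the convergence does not extend to second derivatives.

On compact sets of positive matrices of rank $K$, the derivatives are $O(\log t)$ and converge in $L^p$ for every finite $p$. Theorem 4.5 shows that, in general, the logarithm cannot be improved and $p=\infty$ cannot be included. The constants depend on the compact set and on $\pi_0$. Their dependence on $K$ and $N$ is not studied here, nor is the effect of changing $F$ between iterations as in minibatch training.

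# References

[BPV22] J. Bolte, E. Pauwels, and S. Vaiter, *Automatic differentiation of nonsmooth iterative algorithms*, arXiv:2206.00457 (2022).

[BTD+25] S. Boïté, E. Tanguy, J. Delon, A. Desolneux, and R. Flamary, *Differentiable expectation-maximisation and applications to Gaussian mixture model optimal transport*, arXiv:2509.02109 (2025).

[BWT94] H. H. Barrett, D. W. Wilson, and B. M. W. Tsui, *Noise properties of the EM algorithm. I. Theory*, Phys. Med. Biol. **39** (1994).

[CL26] C.-N. Chu and Y.-H. Li, *Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework*, arXiv:2610.16335 (2026).

[Cla83] F. H. Clarke, *Optimization and nonsmooth analysis*, Wiley, 1983.

[Coa20] R. Coatney, *A responsible softmax layer in deep learning*, Ph.D. dissertation, University of Arizona, 2020.

[Cov84] T. M. Cover, *An algorithm for maximizing expected log investment return*, IEEE Trans. Inform. Theory **30** (1984).

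[CT84] I. Csiszár and G. Tusnády, *Information geometry and alternating minimization procedures*, Statistics and Decisions, Suppl. **1** (1984).

[Gil92] J. C. Gilbert, *Automatic differentiation and iterative processes*, Optim. Methods Softw. **1** (1992).

[GPS24] R. Grazzi, M. Pontil, and S. Salzo, *Nonsmooth implicit differentiation: Deterministic and stochastic convergence rates*, arXiv:2403.11687 (2024).

[Ius92] A. N. Iusem, *A short convergence proof of the EM algorithm for a specific Poisson model*, Braz. J. Probab. Stat. **6** (1992).

[MDK20] M. Mutný, M. Dereziński, and A. Krause, *Convergence analysis of block coordinate algorithms with determinantal sampling*, AISTATS, 2020.

[MKO26] S. Mehmood, F. Knoll, and P. Ochs, *Understanding the curse of unrolling*, arXiv:2602.19733 (2026).

[MO22] S. Mehmood and P. Ochs, *Fixed-point automatic differentiation of forward–backward splitting algorithms for partly smooth functions*, arXiv:2208.03107 (2022).

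[NTH22] K. Nakagawa, Y. Takei, and S. Hara, *On a proof of the convergence speed of a second-order recurrence formula in the Arimoto–Blahut algorithm*, arXiv:2209.04961 (2022).

[NTHW21] K. Nakagawa, Y. Takei, S. Hara, and K. Watabe, *Analysis of the convergence speed of the Arimoto–Blahut algorithm by the second-order recurrence formula*, IEEE Trans. Inform. Theory **67** (2021), 6810–6831.

[PPA+24] D. Pfrommer, S. Padmanabhan, K. Ahn, J. Umenberger, T. Marcucci, Z. Mhammedi, and A. Jadbabaie, *Improved sample complexity of imitation learning for barrier model predictive control*, preprint, 2024.

[PV23] E. Pauwels and S. Vaiter, *The derivatives of Sinkhorn–Knopp converge*, SIAM J. Optim. **33** (2023).

[RS71] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, Optimizing Methods in Statistics, Academic Press, 1971.

[SGBP22] D. Scieur, G. Gidel, Q. Bertrand, and F. Pedregosa, *The curse of unrolling: Rate of differentiating through optimization*, NeurIPS, 2022.

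[SHN+18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, *The implicit bias of gradient descent on separable data*, J. Mach. Learn. Res. **19** (2018).

[VSK85] Y. Vardi, L. A. Shepp, and L. Kaufman, *A statistical model for positron emission tomography*, J. Amer. Statist. Assoc. **80** (1985).

[Won93] R. Wongkew, *Volumes of tubular neighbourhoods of real algebraic varieties*, Pacific J. Math. **159** (1993).

[Zha21] R. Zhao, *Convergence rate analysis of the multiplicative gradient method for PET-type problems*, arXiv:2109.05601 (2021).
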